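# Boundedness without Connectivity in Heterogeneous Distributed Sensing with Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for active-passive distributed sensing usually require a connected graph, an active agent at every instant, and weights that change smoothly or infrequently. In this paper, we show that the algorithm of Peterson, Yucelen, Chowdhary, and Kannan needs none of these conditions to remain bounded. Specifically, if its leakage gain is positive and the inputs and the total value of information are bounded, then its states obey an explicit bound on every time-varying undirected graph. The bound is exponential in the number of agents. We prove that the worst case over weighted graphs is also exponential, with a base within a factor of four of ours, and that boundedness can fail without leakage. In addition, we determine the worst-case ultimate tracking error up to constants independent of the gains. This last result assumes uniformly connected graphs with bounded link weights, a total value of information bounded above and away from zero, a Lipschitz weighted average, and bounded sensor disagreement.

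## I. Introduction

Dynamic consensus algorithms allow a sensor network to fuse time-varying measurements through local communication, and many of them use integral action for this purpose [1], [2]. In the active-passive setting of [3], only some agents take measurements. Peterson, Yucelen, Chowdhary, and Kannan [4] attached a time-varying *value of information* to each measurement and added leakage to the integral action. Their main theorem states that the error with respect to the weighted average of the inputs is bounded. It assumes a fixed connected graph, one agent that is always active, and bounds on derivatives of the data.

Later work relaxes some of these conditions for related algorithms. Time-varying agent roles are treated in [5]. Chung and Kia [6] allow the weights to jump, subject to an average dwell time, on a fixed connected graph that always contains an active agent. For unweighted averages, switching graphs are covered under recurrent joint connectivity [7], [8], and discontinuous coupling gives exact tracking on connected graphs [9]. All of these results rely on connectivity, which is hard to certify when links depend on the environment or on the estimates themselves.

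Two lines of work obtain boundedness without such a condition. Hendrickx and Tsitsiklis [10] prove convergence of first-order consensus systems with arbitrary symmetric, or more generally cut-balanced, weights. Meshulam [11] proves that successive projections onto finitely many affine subspaces of a Euclidean space stay bounded in any order; see also [12]. Neither result covers integral action, which rotates the state and can drive the estimates far outside the range of the inputs.

In this paper, we prove three results for the algorithm of [4].

- Theorem 1 gives an explicit bound on every time-varying undirected graph. It assumes only positive leakage, bounded inputs, and bounded total value of information. It also characterizes when initial conditions are forgotten.
- Theorem 2 shows, for three or more agents and arbitrary link weights, that this bound has the correct dependence on the leakage and that its exponential growth in the number of agents is unavoidable.
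- Theorem 3 gives matching upper and lower bounds on the ultimate tracking error for all gains, under the connectivity and signal assumptions listed in the abstract. It contains the main theorem of [4] and corrects the performance estimate stated there.

To our knowledge, Theorem 1 is the first boundedness result for active-passive sensing with integral action that has no connectivity, excitation, or dwell-time hypothesis.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones in $\mathbb R^n$. We set $\bar x=\mathbf 1^{\mathrm T}x/n$ and $\Pi=I-\mathbf 1\mathbf 1^{\mathrm T}/n$. A weighted undirected graph on $\{1,\dots,n\}$ is given by link weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ is the symmetric matrix defined by

$$u^{\mathrm T}Lv=\sum_{i<j}a_{ij}(u_i-u_j)(v_i-v_j).$$

Its eigenvalues are $0=\lambda_1(L)\le\dots\le\lambda_n(L)$. The graph is connected exactly when $\lambda_2(L)>0$, in which case the pseudoinverse satisfies $LL^\dagger=\Pi$.

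Two lemmas are needed. The first is a version of [4, Lemma 3] whose constant does not depend on which agents are active.

**Lemma 1.** Let $\lambda_2(L)\ge\lambda>0$ and $K=\operatorname{diag}(k)$, where $k_i\ge0$ and $\mathbf 1^{\mathrm T}k\ge\phi>0$. Then $L+K\succeq\mu I$ with $\mu=\min\{\lambda,\phi\}/(2n+1)$.

*Proof.* Let $v=\Pi x$ and $\hat x=k^{\mathrm T}x/\mathbf 1^{\mathrm T}k$. Then $|\bar x-\hat x|\le\|v\|$, and the Cauchy–Schwarz inequality gives $\hat x^2\le x^{\mathrm T}Kx/\phi$. Hence

$$\|x\|^2=n\bar x^2+\|v\|^2\le2n\hat x^2+(2n+1)\|v\|^2\le x^{\mathrm T}(L+K)x/\mu.\qquad\blacksquare$$

The second lemma approximates any vector by one whose distinct entries are far apart relative to the approximation error. Its proof merges clusters as in Ward's method [13].

**Lemma 2.** Let $x\in\mathbb R^n$ and $M,R>0$. There is $u\in\mathbb R^n$ such that, with $s=(R^2+\|x-u\|^2)^{1/2}$,

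(a) any two distinct numbers among $0,u_1,\dots,u_n$ differ by at least $Ms$;

(b) $s^2\le(2+M^2)^nR^2$.

*Proof.* We maintain a family of disjoint blocks $B\subseteq\{1,\dots,n\}$, starting from the $n$ singletons. On each block, $u$ equals the mean of $x$ over that block. Outside the blocks, $u$ is zero. Let $Q=s^2\prod_B|B|$, so that $s^2\le Q$ always and $Q=R^2$ initially.

If (a) fails, one of the following steps is available.

1. Two blocks of sizes $n_1,n_2$ have means at distance $d<Ms$. Merge them, and put $\omega=n_1n_2/(n_1+n_2)$.
2. A block $B$ has a mean of modulus $d<Ms$. Delete it, and put $\omega=|B|$.

In either case $\omega\ge1/2$, the quantity $s^2$ increases by $\omega d^2$, and $\prod_B|B|$ is divided by $\omega$. Thus $Q$ is multiplied by at most $(1+\omega M^2)/\omega\le2+M^2$.

Each step lowers the number of blocks by one, and (a) holds when no blocks remain. The process therefore stops after at most $n$ steps, at which point (a) and (b) both hold. $\blacksquare$

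## III. Overview of Active-Passive Sensing with Heterogeneous Information

Consider $n\ge2$ agents and finitely many scalar inputs $c_h(t)$. Agent $i$ assigns the value of information $w_{ih}(t)\ge0$ to input $h$. The algorithm of [4], written with general link weights, is

$$\dot x_i=-\alpha\sum_ja_{ij}(x_i-x_j)+\sum_ja_{ij}(\xi_i-\xi_j)-\alpha\sum_hw_{ih}(x_i-c_h),\tag{1}$$

$$\dot\xi_i=-\gamma\Big[\sum_ja_{ij}(x_i-x_j)+\sigma\xi_i\Big].\tag{2}$$

Here $x_i$ is the estimate of agent $i$ and $\xi_i$ is its integral state. The gains satisfy $\alpha,\gamma>0$, and $\sigma\ge0$ is the leakage gain. Define

$$k_i=\sum_hw_{ih},\qquad b_i=\sum_hw_{ih}c_h,\qquad K=\operatorname{diag}(k),\qquad W=\mathbf 1^{\mathrm T}k.\tag{3}$$

**Definition 1.** Agent $i$ is *active* at time $t$ if $k_i(t)>0$, and *passive* otherwise.

Whenever the total value of information $W$ is positive, the weighted average, the tracking error, and the sensor disagreement are

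$$\epsilon=\mathbf 1^{\mathrm T}b/W,\qquad\delta=x-\epsilon\mathbf 1,\qquad r=b-\epsilon k.\tag{4}$$

Note that $\mathbf 1^{\mathrm T}r=0$.

**Remark 1.** In this notation, Theorem 1 of [4] states that $\delta$ and $\xi+\alpha L^\dagger r$ are bounded when $\sigma>0$ and the following conditions hold:

- the graph is fixed and connected, with $a_{ij}\in\{0,1\}$;
- $w_{ih}\le1$, and $k_i(t)$ is bounded away from zero for one fixed agent $i$;
- $\dot\epsilon$ and $\dot r+\gamma\sigma r$ exist and are bounded.

**Remark 2.** Remark 5 of [4] gives an ultimate bound and concludes that the error is small whenever $1/\alpha^2$ and $\alpha^2/\gamma$ are small. For constant data, that bound reads

$$\|\delta(t)\|^2\le\alpha^2\|L^\dagger r\|^2/\gamma\quad\text{for large }t.\tag{5}$$

Section V shows that (5) can fail. Corollary 2 gives a necessary and sufficient tuning rule.

## IV. Sensing on Arbitrary Undirected Graphs

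### A. Problem Setup

From now on, the link weights $a_{ij}(t)=a_{ji}(t)\ge0$ are arbitrary locally integrable functions. The weights $w_{ih}(t)\ge0$ are measurable with $W(t)\le\bar W$ for a constant $\bar W>0$. The inputs are measurable and locally bounded. In particular, the graph may be disconnected and all agents may be passive for any length of time. Solutions are absolutely continuous and exist on $[0,\infty)$, and differential relations are understood almost everywhere.

Define

$$\beta=\frac{\sqrt\gamma}{\alpha},\qquad\rho=\frac{\gamma\sigma}{\alpha},\qquad q=\sqrt{6+2\beta^2},\qquad R=\sqrt{1+\frac{\bar W}{4\rho}},\tag{6}$$

where $R$ is used only when $\sigma>0$. Let $y=\xi/\sqrt\gamma$, $z=(x,y)$, and $p=x-\beta y$. With a prime denoting differentiation in $\tau=\alpha t$, equations (1) and (2) become

$$x'=-Lp-Kx+b,\qquad y'=-\beta Lx-\rho y.\tag{7}$$

Since $L$ is symmetric,

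$$\tfrac12(\|z\|^2)'=-D+x^{\mathrm T}b,\qquad D=x^{\mathrm T}(L+K)x+\rho\|y\|^2.\tag{8}$$

Moreover, for every constant $u\in\mathbb R^n$,

$$(u^{\mathrm T}x)'=-\sum_{i<j}a_{ij}(u_i-u_j)(p_i-p_j)-\sum_iu_i(k_ix_i-b_i).\tag{9}$$

The next definition adapts the unbounded interactions graph of [10].

**Definition 2.** A link is *persistent* if $\int_0^\infty a_{ij}\,dt=\infty$. An agent is *persistently active* if $\int_0^\infty k_i\,dt=\infty$. The network is *informed* if every connected component of the graph of persistent links contains a persistently active agent.

### B. Stability and Performance Guarantees

We first state the main result.

**Theorem 1.** Consider (1) and (2) with $\sigma>0$, in the setting of Section IV-A. Suppose that $|c_h(t)-\bar c|\le c^*$ for all $h$ and $t$, where $\bar c$ and $c^*$ are constants. Let $\bar z=(\bar c\mathbf 1,0)$.

(i) For all $t\ge0$,

$$\|z(t)-\bar z\|\le\|z(0)-\bar z\|+q^nRc^*.\tag{10}$$

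In particular, $\|\delta(t)\|_\infty\le\|z(0)-\bar z\|+(q^nR+1)c^*$ whenever $W(t)>0$.

(ii) The difference of any two solutions with the same data converges. All such differences converge to zero if and only if the network is informed. In that case, $\limsup_{t\to\infty}\|z(t)-\bar z\|\le q^nRc^*$ for every initial condition.

*Proof.* (i) Subtracting $\bar c$ from all estimates and inputs, we may take $\bar c=0$. By (8), the response to the initial condition with $b=0$ has nonincreasing norm. By linearity, it is therefore enough to prove $\|z\|\le q^nR$ when $z(0)=0$ and $c^*=1$. In this case $|b_i|\le k_i$, so $x_ib_i-k_ix_i^2\le k_i/4$, and (8) gives

$$\tfrac12(\|z\|^2)'\le-\rho\|y\|^2+\bar W/4.\tag{11}$$

Suppose that $\|z\|$ takes some value larger than $q^nR$, and let $\tau_1$ be the first time it takes that value. Then

$$\|z(\tau)\|<\|z(\tau_1)\|\quad\text{for all }\tau<\tau_1.\tag{12}$$

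If $\|y(\tau_1)\|^2>\bar W/(4\rho)$, then (11) and continuity would make $\|z\|$ decrease just before $\tau_1$, contrary to (12). Hence $\|y(\tau_1)\|<R$.

Apply Lemma 2 to $x(\tau_1)$ with $M=\sqrt{4+2\beta^2}$. It gives $u$ and $s$ with $1\le R\le s\le q^nR$. Define

$$U(\tau)=\|x(\tau)-u\|^2+\|y(\tau)\|^2.$$

Then $U(\tau_1)<s^2$. We have $u\ne0$, since otherwise $\|z(\tau_1)\|<s\le q^nR$. By Lemma 2(a), $U(0)=\|u\|^2\ge M^2s^2>s^2$. Consequently, there is $\tau_0<\tau_1$ such that $U(\tau_0)=s^2$ and $U\le s^2$ on $[\tau_0,\tau_1]$.

We claim that $u^{\mathrm T}x$ is nonincreasing on this interval. For $i\ne j$, the Cauchy–Schwarz inequality gives

$$|(p_i-p_j)-(u_i-u_j)|\le\sqrt{2+2\beta^2}\,\sqrt U\le Ms.$$

Either $u_i=u_j$ or $|u_i-u_j|\ge Ms$, and in both cases $(u_i-u_j)(p_i-p_j)\ge0$. Similarly, if $u_i\ne0$, then

$$\operatorname{sgn}(u_i)\,x_i\ge(M-1)s\ge1,$$

so $u_i(k_ix_i-b_i)\ge0$. The claim now follows from (9), whatever the values of the weights.

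Since $\|z\|^2=U+2u^{\mathrm T}x-\|u\|^2$, we conclude that

$$\|z(\tau_0)\|^2-\|z(\tau_1)\|^2\ge U(\tau_0)-U(\tau_1)>0.$$

This contradicts (12) and proves (10). The bound on $\delta$ follows from $|\epsilon-\bar c|\le c^*$.

(ii) The difference of two solutions, again denoted by $z$, solves (7) with $b=0$. By (8), it is bounded and $\int_0^\infty D\,d\tau<\infty$. Since $\rho>0$, there are times $T_j\to\infty$ and a vector $u$ such that $z(T_j)\to(u,0)$.

Choose $s>0$ so small that, on the ball of radius $s$ around $(u,0)$,

$$|(u_i-u_j)(p_i-p_j)|\le2(x_i-x_j)^2,\qquad|u_ix_i|\le2x_i^2\qquad\text{for all }i,j.$$

This is possible because each inequality either has left side identically zero or is strict at the center. In this ball, (9) gives $|(u^{\mathrm T}x)'|\le2D$. Hence $U=\|z-(u,0)\|^2$ satisfies $U'\le2D$ there.

For large $j$, the quantity $U(T_j)+2\int_{T_j}^\infty D\,d\tau$ is less than $s^2$. The solution then stays in the ball after $T_j$, and this quantity bounds $U$. Letting $j\to\infty$ shows that $z\to(u,0)$.

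Integrability of $D$ forces $u_i=u_j$ on every persistent link and $u_i=0$ at every persistently active agent. If the network is informed, then $u=0$. The ultimate bound follows by comparison with the solution starting at $\bar z$.

Conversely, let $u$ be the indicator vector of a component with no persistently active agent. Then $Lu$ and $Ku$ are integrable. For a solution with $b=0$, the vector $z-(u,0)$ solves the same equations with the added integrable forcing $(-(L+K)u,-\beta Lu)$. The forward transition matrices have norm at most one by (8). Thus the solution passing through $(u,0)$ at a sufficiently late time stays within distance $1/2$ of that point, and does not tend to zero. $\blacksquare$

**Remark 3.** The bound (10) does not involve the link weights. As in [10], it therefore holds along any solution with state-dependent weights, provided that the weights evaluated along that solution satisfy the conditions of Section IV-A. Some bound on the inputs is necessary in this generality, since an isolated passive agent cannot follow a drifting average.

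We next examine the size of the constant in (10). Let $G_n$ be the supremum of $\|x(t)\|_\infty$ over all times and all data of Section IV-A with $|c_h|\le1$ and $z(0)=0$. Define

$$\kappa=\beta e^{-\pi/(2\beta)},\qquad\eta=e^{-\pi/\beta},\qquad l=\lceil4/\eta\rceil.$$

**Theorem 2.** For all $\alpha,\gamma,\sigma,\bar W>0$ and $n\ge3$,

$$R\max\Big\{\frac{\kappa^{n-2}}{2n},\ \frac\kappa3(1+\eta)^{\lfloor(n-3)/l\rfloor}\Big\}\le G_n\le Rq^n.\tag{13}$$

The lower bound holds even when the inputs are the two constants $c_1=1$ and $c_2=-1$ and all weights are piecewise constant.

*Proof.* The upper bound is Theorem 1. For the lower bound, we use only the stated data. An agent *senses zero* if it puts equal positive weights on the two inputs, small enough that $W\le\bar W$.

Let $\mathcal R_j$ be the closure of the set of states that $j$ agents can reach from zero. It is compact by the proof of Theorem 1, and symmetric because the two inputs can be interchanged. By continuous dependence on initial conditions, it contains every trajectory that starts in it, together with the limit points of that trajectory. Let

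$$P_j=\max\{p_i:\ z\in\mathcal R_j,\ i\le j\}.$$

An isolated passive agent with $y_i=0$ does not move, so $P_j$ is nondecreasing in $j$.

*Step 1: storing values.* We claim that for all $d\ge1$ and $v\in[-P_j,P_j]^d$, the state with $x=(0,\dots,0,v)$ and $y=0$ belongs to $\mathcal R_{j+d}$.

We load the added agents one at a time. Let $i_0>j$, and let $\hat z\in\mathcal R_{j+d}$ have $y=0$ and $x_1=\dots=x_j=x_{i_0}=0$. Among the states of $\mathcal R_{j+d}$ that differ from $\hat z$ only in $x_{i_0}$, take the one with the largest value $X\ge0$ of that coordinate.

Suppose that $X<P_j$. Keeping the added agents isolated and passive, steer the first $j$ agents to a state with $p_i>X=p_{i_0}$ for some $i\le j$. Then turn on only the link $(i,i_0)$, with unit weight. Since $x_{i_0}'=p_i-p_{i_0}>0$, after a short time $x_{i_0}>X$. Now turn off all links and let the first $j$ agents sense zero. The limiting state differs from $\hat z$ only in $x_{i_0}$, which exceeds $X$. This is a contradiction, so $X\ge P_j$.

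The same argument with reversed signs gives a value at most $-P_j$. Intermediate values are obtained by letting agent $i_0$ sense zero. This proves the claim, and in particular $G_n\ge P_{n-1}$.

*Step 2: amplifying stored values.* Let $d\ge2$ passive agents with $y=0$ form an isolated clique with link weights $\rho/d$. Let $\hat x$ be the mean of their estimates, which stays constant. The Laplacian acts as $\rho I$ on deviations from the mean. Solving (7), with $\varphi=\beta\rho\tau$ and time measured from the formation of the clique, gives

$$p_i=\hat x+e^{-\varphi/\beta}(\cos\varphi+\beta\sin\varphi)\,(x_i(0)-\hat x).\tag{14}$$

The factor multiplying $x_i(0)-\hat x$ equals $\kappa$ at $\varphi=\pi/2$ and $-\eta$ at $\varphi=\pi$.

First, form a clique of $j+1$ agents from the stored state $x=(0,\dots,0,P_j)$. At $\varphi=\pi/2$, the last agent has $p_{j+1}=(1+\kappa j)P_j/(j+1)$.

Second, form a clique of $l$ added agents with stored values $(-P_j,P_j,\dots,P_j)$. At $\varphi=\pi$, the first of them has

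$$p_{j+1}=\big[1-2/l+\eta(2-2/l)\big]P_j\ge(1+2\eta-4/l)P_j\ge(1+\eta)P_j.$$

We have shown that

$$(j+1)P_{j+1}\ge\kappa jP_j,\qquad P_{j+l}\ge(1+\eta)P_j.\tag{15}$$

*Step 3: two agents.* Sensing $c_1$ gives $P_1\ge1$, so $2P_2\ge\kappa$. Now take two agents with $w_{11}=w_{22}=w=\bar W/2$, $w_{12}=w_{21}=0$, and link weight $a>0$. From the zero state, $x_2=-x_1$ and $y_2=-y_1$, where

$$x_1'=-(2a+w)x_1+2a\beta y_1+w,\qquad y_1'=-2a\beta x_1-\rho y_1.\tag{16}$$

The system matrix has negative trace and positive determinant, so the solution converges. Choose $2a\beta=\sqrt{w\rho}$ and put $\zeta=\beta\sqrt{w/\rho}$. At the equilibrium,

$$x_1=\frac{\zeta}{2\zeta+1},\qquad p_1=(1+\zeta)x_1\ge\frac\zeta2.$$

Since $\kappa\le\beta$, it follows that

$$2P_2\ge\kappa\max\Big\{1,\sqrt{\bar W/(2\rho)}\Big\}\ge\tfrac23\kappa R.$$

Iterating each inequality in (15) from $j=2$, and using $G_n\ge P_{n-1}$, proves (13). $\blacksquare$

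**Remark 4.** Since $q$, $\kappa$, $\eta$, and $l$ depend only on $\beta$, the factor $R$ gives the dependence of $G_n$ on $\sigma$ and $\bar W$ up to constants depending on $n$ and $\beta$. In particular, $G_n=\Theta(\sigma^{-1/2})$ as $\sigma\to0$. For all positive gains,

$$\max\{1,q/4\}<\liminf_{n\to\infty}G_n^{1/n}\le\limsup_{n\to\infty}G_n^{1/n}\le q.$$

Indeed, $(1+\eta)^{1/l}>1$, and $q\le4$ when $\beta^2\le5$. When $\beta^2>5$, the ratio $q/\kappa=\sqrt{2+6/\beta^2}\,e^{\pi/(2\beta)}$ is less than $4$, and it tends to $\sqrt2$ as $\beta\to\infty$.

**Remark 5.** If $\gamma\sigma\le2\alpha$ and $\alpha\sigma\bar W\le8$, then every link weight chosen in the proof is at most one, and the proof runs within that class. The vector field is affine in the link weights. By the Lie product formula, constant weights in $[0,1]$ can be approximated on finite intervals by fast switching between weights in $\{0,1\}$. For these gains, (13) therefore also holds for unweighted switching graphs.

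We now turn to tracking accuracy, for which the agents must communicate and sense. Assume that, for some positive constants $\lambda,\Lambda,\phi$ and all $t$,

$$\lambda\le\lambda_2(L(t)),\qquad\lambda_n(L(t))\le\Lambda,\qquad\phi\le W(t)\le\bar W.\tag{17}$$

The graph and the set of active agents may still change arbitrarily fast. Below, $C$ denotes a positive constant that may change from line to line. It depends only on $n,\lambda,\Lambda,\phi,\bar W$, and never on the gains. Define

$$\chi=\frac{\rho}{\beta^2}+\frac1\rho=\alpha\sigma+\frac{\alpha}{\gamma\sigma},\qquad H=\min\{1,\chi\},\tag{18}$$

with $\chi=\infty$ when $\sigma=0$.

The next lemma adds a cross term to the Lyapunov function of [4]. This device is standard for primal-dual dynamics; see, for example, [14].

**Lemma 3.** Assume (17) and $\sigma\ge0$. Let $F=L+K$, and let

$$\delta'=-F\delta+\beta Le+f,\qquad e'=-\beta L\delta-\rho e+g,\tag{19}$$

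where $e$ and $g$ are orthogonal to $\mathbf 1$, $\|f\|\le f^*$, and $\|g\|\le g^*$. Then $\delta$ and $e$ are bounded, and

(a) $\limsup\|\delta\|\le C(f^*+g^*/\beta_0)$, where $\beta_0=\min\{1,\beta\}$;

(b) if $g=0$, then $\limsup\|\Pi\delta\|\le CHf^*$.

*Proof.* (a) Let $E=\frac12(\|\delta\|^2+\|e\|^2)$ and $d=f^*+g^*/\beta_0$. By Lemma 1,

$$E'\le-\mu\|\delta\|^2-\rho\|e\|^2+\delta^{\mathrm T}f+e^{\mathrm T}g.$$

If $\rho\ge1$, this gives $E'\le-E/C+Cd^2$, which proves the claim.

If $\rho<1$, put $N=\Lambda+\bar W+1$ and fix $\nu\in(0,\frac12]$ with $\nu(\Lambda+N^2/(2\lambda))\le\mu/2$. Let $\theta=\nu\beta_0^2/\beta$ and $V=E-\theta\delta^{\mathrm T}e$. Then $\theta\le\nu\beta_0$, so $E/2\le V\le3E/2$. From

$$(\delta^{\mathrm T}e)'=\beta e^{\mathrm T}Le-\beta\delta^{\mathrm T}L\delta-e^{\mathrm T}(F+\rho I)\delta+e^{\mathrm T}f+\delta^{\mathrm T}g$$

we obtain, with $J=(\|\delta\|^2+\beta_0^2\|e\|^2)^{1/2}$,

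$$\begin{aligned}V'&\le-(\mu-\nu\Lambda)\|\delta\|^2-\nu\lambda\beta_0^2\|e\|^2+\nu N\beta_0\|e\|\|\delta\|+2Jd\\&\le-\tfrac\mu2\|\delta\|^2-\tfrac{\nu\lambda}2\beta_0^2\|e\|^2+2Jd\\&\le-J^2/C+Cd^2.\end{aligned}$$

Since $J^2\ge\beta_0^2V$, the solution is bounded and $\limsup\beta_0^2E\le Cd^2$. This proves (a) when $\beta\ge1$. When $\beta<1$, it gives $\limsup\beta\|e\|\le Cd$. The first equation in (19), together with $F\succeq\mu I$, then yields

$$\limsup\|\delta\|\le\mu^{-1}\limsup\|\beta Le+f\|\le Cd.$$

(b) By (a), we may assume $\chi\le1$. The vector $v=\Pi\delta$ satisfies

$$v'=\beta Le+\hat f,\qquad e'=-\beta Lv-\rho e,$$

where $\hat f=\Pi(f-F\delta)$ and $\limsup\|\hat f\|\le Cf^*$. This time, let $\nu=\min\{1,\lambda/2,1/(4\Lambda)\}$ and $\theta=\nu/(\beta\chi)$. By (18),

$$\theta\le\tfrac12,\qquad\theta\beta=\nu/\chi\le\nu\rho,\qquad\theta^2\rho\le\nu^2/\chi.$$

Take $V=\frac12(\|v\|^2+\|e\|^2)+\theta v^{\mathrm T}e$. Using $\theta\rho|v^{\mathrm T}e|\le\rho\|e\|^2/4+\theta^2\rho\|v\|^2$, we find

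$$\begin{aligned}V'&=-\rho\|e\|^2+\theta\beta(e^{\mathrm T}Le-v^{\mathrm T}Lv)-\theta\rho v^{\mathrm T}e+(v+\theta e)^{\mathrm T}\hat f\\&\le-\frac{\|e\|^2+\nu\lambda\|v\|^2}{2\chi}+(\|v\|+\|e\|)\|\hat f\|\\&\le-\frac{V}{C\chi}+C\chi\|\hat f\|^2.\end{aligned}$$

Hence $\limsup V\le C(\chi f^*)^2$, which proves (b). $\blacksquare$

**Theorem 3.** Consider (1) and (2) with any $\alpha,\gamma>0$ and $\sigma\ge0$. Assume (17). Suppose that $\epsilon$ is Lipschitz in $t$ with constant $\dot\epsilon^*$ and that $\|r(t)\|\le r^*$. Then $\delta$ and $\xi$ are bounded, and

$$\limsup_{t\to\infty}\|\delta(t)\|_\infty\le\frac{n\dot\epsilon^*}{\alpha\phi}+CH\Big(r^*+\frac{\dot\epsilon^*}{\alpha}\Big).\tag{20}$$

Conversely, fix any gains, any $\dot\epsilon^*,r^*\ge0$, and any constant graph satisfying the spectral bounds in (17). There are constant weights and smooth inputs satisfying the above assumptions for which the solution from zero has

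$$\limsup_{t\to\infty}\|\delta(t)\|_\infty\ge\frac{n\dot\epsilon^*}{\alpha\phi}+\frac{Hr^*}{C}.\tag{21}$$

The worst-case ultimate error is therefore of order $\dot\epsilon^*/\alpha+Hr^*$, uniformly in the gains.

*Proof.* The error $\delta$ and the vector $e=\Pi y$ satisfy (19) with $f=r-\epsilon'\mathbf 1$, $g=0$, and $f^*=r^*+\sqrt n\,\dot\epsilon^*/\alpha$. Lemma 3 and the equation $\bar y'=-\rho\bar y$ give boundedness. With $v=\Pi\delta$, summing the components of the first equation in (19) gives

$$n\bar\delta'=-W\Big(\bar\delta+\frac{k^{\mathrm T}v}{W}+\frac{n\epsilon'}{W}\Big).$$

Since $W\ge\phi$ and $|k^{\mathrm T}v|\le W\|v\|$,

$$\limsup|\bar\delta|\le\limsup\|v\|+\frac{n\dot\epsilon^*}{\alpha\phi}.$$

Now (20) follows from $\|\delta\|_\infty\le|\bar\delta|+\|v\|$ and Lemma 3(b).

For the converse, let $\psi$ be a unit eigenvector of $L$ with eigenvalue $\lambda_2$. Use $n$ inputs, with $w_{ii}=w=\phi/n$ and all other $w_{ih}=0$, and let

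$$c=\dot\epsilon^*t\,\mathbf 1+w^{-1}r^*\cos(\omega\tau)\,\psi.$$

Then $\epsilon=\dot\epsilon^*t$ and $r=r^*\cos(\omega\tau)\psi$. From the zero state, $\delta=\bar\delta\mathbf 1+\delta_\psi\psi$, where $\bar\delta\to-n\dot\epsilon^*/(\alpha\phi)$. The coordinate $\delta_\psi$ is the output of a stable second-order system, so $\limsup|\delta_\psi|=r^*|T(\omega)|$ with

$$T(\omega)^{-1}=\mathrm i\omega+\lambda_2+w+\frac{\beta^2\lambda_2^2}{\mathrm i\omega+\rho}.$$

At $\omega=\beta\lambda_2$, the first and last terms sum to $\mathrm i\omega\rho/(\mathrm i\omega+\rho)$, whose modulus is at most $\rho$. If $\rho>0$, then at $\omega=0$ they sum to $\beta^2\lambda_2^2/\rho$. For one of these frequencies, therefore,

$$|T(\omega)|^{-1}\le\Lambda+\phi+2(1+\Lambda^2)/\chi\le C/H.$$

Finally, $\mathbf 1^{\mathrm T}\psi=0$ and $\sum_i|\psi_i|\ge1$, so $\psi$ has entries of both signs with modulus at least $1/(2n)$. Thus $\|\delta\|_\infty\ge|\bar\delta|+|\delta_\psi|/(2n)$, which gives (21). $\blacksquare$

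**Remark 6.** The conditions in Remark 1 imply (17). They also imply that $r$ is bounded, because $\dot r+\gamma\sigma r$ is bounded and $\sigma>0$. Theorem 3 therefore contains Theorem 1 of [4], including the case of drifting inputs.

### C. Special Case Corollaries

The first corollary shows that leakage is exactly what Theorem 1 needs.

**Corollary 1.** Fix $n\ge2$ and $\alpha,\gamma,\bar W>0$. The estimates in (1) and (2) are bounded for all bounded inputs and all weights of Section IV-A if and only if $\sigma>0$.

*Proof.* Sufficiency is Theorem 1. For necessity, consider (16) with $\rho=0$, leaving any other agents isolated. For each $a>0$, its solutions converge to $(0,-w/(2a\beta))$. Let $A$ be its system matrix for $a=1$, and fix $T>0$ with $(e^{AT})_{12}\ne0$.

For $j=1,2,\dots$, hold $a=1/j$ until the state is within distance one of the corresponding equilibrium, and then hold $a=1$ for time $T$. At the end of stage $j$,

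$$|x_1|\ge|(e^{AT})_{12}|\,\frac{jw}{2\beta}-O(1),$$

where the last term is bounded independently of $j$. Hence $x_1$ is unbounded. $\blacksquare$

The next corollary follows directly from (18), (20), and (21).

**Corollary 2.** Fix a nonempty class of data as in Theorem 3, with $\dot\epsilon^*,r^*>0$. Along a sequence of gains, the worst-case ultimate error over this class tends to zero if and only if

$$\alpha\to\infty,\qquad\alpha\sigma\to0,\qquad\gamma\sigma/\alpha\to\infty.$$

For example, $\sigma=\alpha^{-2}$ and $\gamma=\alpha^4$ give a worst-case error of order $1/\alpha$ as $\alpha\to\infty$.

When weights jump, $\epsilon$ generally jumps as well. The agents then follow a centralized filter of $\epsilon$, in the spirit of the averaged dynamics of strongly coupled networks [15].

**Corollary 3.** Assume (17), $\sigma\ge0$, and $|c_h-\bar c|\le c^*$, with no continuity condition on the data. Let $\hat\epsilon$ solve $n\dot{\hat\epsilon}=-\alpha W(\hat\epsilon-\epsilon)$. Then

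$$\limsup_{t\to\infty}\|x-\hat\epsilon\mathbf 1\|_\infty\le CHc^*.$$

*Proof.* Take $\bar c=0$. Lemma 3(b), applied to $(x,\Pi y)$ with $f=b$ and $f^*=\bar Wc^*$, gives $\limsup\|\Pi x\|\le CHc^*$. Also,

$$n(\bar x-\hat\epsilon)'=-W(\bar x-\hat\epsilon)-k^{\mathrm T}\Pi x,$$

so $\limsup|\bar x-\hat\epsilon|\le\limsup\|\Pi x\|$. $\blacksquare$

The lower bound (21) allows disagreement that oscillates faster as $\gamma$ grows. If the rate of change of $r$ is bounded and the graph is fixed, then accurate tracking is possible without leakage. The analysis of $\sigma=0$ in [4] covers only constant data.

**Corollary 4.** In Theorem 3, let $\sigma=0$, let the graph be fixed, and let $r$ be Lipschitz in $t$ with constant $\dot r^*$. Then

$$\limsup_{t\to\infty}\|\delta\|\le C\Big[\frac{\dot\epsilon^*}{\alpha}+\Big(\frac1{\sqrt\gamma}+\frac\alpha\gamma\Big)\dot r^*\Big].$$

*Proof.* With $e=\Pi y+\beta^{-1}L^\dagger r$, equation (19) holds with $f=-\epsilon'\mathbf 1$ and $g=\beta^{-1}L^\dagger r'$. Apply Lemma 3(a) with $g^*=\dot r^*/(\lambda\sqrt\gamma)$ and $1/\beta_0\le1+\alpha/\sqrt\gamma$. $\blacksquare$

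## V. Illustrative Examples

The first example shows that (5) can fail. Take two agents joined by a unit link, with $w_{11}=w_{22}=1$, $w_{12}=w_{21}=0$, and $c=(1,-1)$. Then $\epsilon=0$ and $\|L^\dagger r\|^2=1/2$. For $\sigma>0$, the equilibrium of (16) has

$$x_1=-x_2=\frac{\alpha\sigma}{3\alpha\sigma+4},$$

which does not depend on $\gamma$. With $\alpha=\sigma=1$ and $\gamma=100$, we obtain $\|\delta\|^2\to2/49$, whereas (5) would give at most $1/200$. Increasing $\gamma$ cannot remove this bias. It vanishes only as $\alpha\sigma\to0$, in agreement with Corollary 2.

The second example shows the scale of the amplification. Take nine agents with $\alpha=5$, $\gamma=2500$, $\sigma=0.004$, and $\bar W=2$. Then $\beta=10$ and $\rho=2$, and (13) gives

$$2\times10^5\le G_9\le3\times10^{10}.$$

By Remark 5, the lower bound already holds for unweighted switching graphs and the constant inputs $\pm1$. Such excursions build up slowly, since (11) gives $\|z(t)\|^2\le\alpha\bar Wt/2$ from the zero state.

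## VI. Conclusion

With positive leakage, bounded inputs, and bounded total value of information, the algorithm of [4] is bounded on every time-varying undirected graph. For three or more agents, its worst-case amplification over weighted graphs is exponential in the number of agents and has order $\sigma^{-1/2}$ as the leakage vanishes. Under the assumptions of Theorem 3, its worst-case ultimate error has order $\dot\epsilon^*/\alpha+r^*\min\{1,\alpha\sigma+\alpha/(\gamma\sigma)\}$. We determined the base of the exponential growth within a factor of four, and its exact value remains open.
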